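\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Arbitrary Price Response in Risk-Sensitive Control of a Queue with Several Power Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client with a buffer of size $B$ pays a price $C$ per unit of energy, is rewarded for deliveries, is penalized for losses, and minimizes its long-run risk-sensitive cost. For one power level, Singh, Guo and Modiano found that the optimal threshold is non-decreasing in $C$, and that each threshold policy is optimal on an interval of prices. We show that neither property extends to several power levels.

In continuous time, fix any arrival rate, reward, penalty, risk parameter and compact price range. For any $B\ge2$ and any one queue length from $1$ to $B-1$, the levels can be chosen so that the optimal service rate there approximates any positive continuous function of $C$. For large $B$, they can be chosen so that the prices at which one policy is optimal approximate any finite union of intervals. If the penalty may also be chosen, the mean power approximates any positive continuous function up to a scale factor, in discrete time as well. One law survives in continuous time: a price increase speeds up service only below a pivot queue length, slows it only above, and never speeds it up at a full buffer.
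\end{abstract}

\section{Introduction}
A wireless client should use less energy when energy becomes more expensive. For a risk-neutral client this is a theorem. The average cost of a stationary policy is affine in the price $C$, with slope equal to its mean power. Hence the optimal mean power is non-increasing in $C$, and the prices at which a given policy is optimal form an interval. This is what lets an operator meet a power budget by searching over the price.

Singh, Guo and Modiano~\cite{sgm} study a client that instead minimizes the growth rate of
\[
\mathbb{E}\,e^{\gamma S(T)},
\]
where $S(T)$ is the cost accumulated by time $T$ and $\gamma>0$. Their client has one power level. They find that a threshold policy is optimal, that the threshold is non-decreasing in $C$ (their Theorem~2), and that each threshold is optimal on an interval of prices (their Theorem~3). They propose an extension to several power levels, in which higher power buys a higher service rate.

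We determine how much of the price dependence survives this extension. Unless stated otherwise, the results concern the continuous-time model of~\cite{sgm}.
\begin{itemize}
\item A price increase turns the optimal policy about a pivot, and never raises the service rate at a full buffer (Theorem~\ref{th:pivot}).
\item Monotonicity in $C$ holds for one level and for $B=1$. For every $B\ge2$ it can fail with two levels (Theorem~\ref{th:two}).
\item For fixed levels and $B\to\infty$, outside a finite set of prices, a threshold whose limiting position is strictly inside the buffer moves \emph{down} as $C$ rises (Theorem~\ref{th:large}).
\item At any one queue length from $1$ to $B-1$, suitable levels make the optimal rate approximate any positive continuous function on a compact price range (Theorem~\ref{th:rate}).
\item With suitable levels, one policy is optimal on at least $B$ separate sets of prices. For large $B$ these sets can be prescribed approximately within a compact range (Theorem~\ref{th:sets}).
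\item If $B\ge2$ and the loss penalty is chosen along with the levels, the mean power can be prescribed approximately on a compact range, up to scale. This holds in both the continuous-time and the discrete-time model of~\cite{sgm} (Theorem~\ref{th:power}).
\end{itemize}
Theorems~\ref{th:rate} and~\ref{th:sets} hold for every arrival rate, reward and penalty, and for every $\gamma>0$, however small.

The following heuristic explains the effect, and is not used in the proofs. Risk-sensitive cost charges for the variance of the energy bill, which is quadratic in $C$. After division by $C$, the mean energy has weight $1$, losses have weight of order $1/C$, and the variance of the energy has weight of order $C$. A long queue leads both to losses and to costly bursts of fast service. A price increase weakens the first reason for keeping the queue short, but strengthens the second.

Section~\ref{sec:past} reviews earlier work and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:structure} treats a given set of levels. Sections~\ref{sec:policy} and~\ref{sec:power} construct levels with a prescribed response, and Section~\ref{sec:end} concludes.

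\section{Past Works}\label{sec:past}
Risk-sensitive Markov decision processes go back to~\cite{hm}, and~\cite{bb} surveys the long-run theory. Our verification argument is the standard one from this theory.

For risk-neutral service rate control, \cite{sw} proves monotonicity in the queue length. The work~\cite{gh} reduces the optimality equation to a scalar recursion driven by the convex conjugate of the service cost, and~\cite{ata} treats wireless power control with a finite buffer. Lemma~\ref{lem:bellman} is the exponential analogue of that recursion, and we use it only as a tool. The all-or-nothing form of the one-level policy parallels the state-independent index found in~\cite{nm} for risk-neutral queues with loss costs only.

Besides~\cite{sgm}, threshold policies are studied under model uncertainty in~\cite{jls} and under exponential cost in~\cite{wp}. Risk-sensitive service control of a finite queue is a computational example in~\cite{aps}. The works~\cite{bps,mbgv} study how optimal policies of general decision processes vary with the risk parameter. In particular, \cite{mbgv} shows that over a finite horizon each policy is optimal on a finite union of intervals of that parameter. Here the risk parameter is fixed, the price varies, and the process is a single birth-and-death queue. We know of no earlier result that prescribes the price response in this setting.

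The form of Theorem~\ref{th:power} is borrowed from the Sonnenschein--Mantel--Debreu theorem~\cite{son,man,deb}, by which the aggregate excess demand of many consumers is essentially arbitrary. It is also known that the demand of one risk-averse agent can rise with price through wealth effects~\cite{hr}. Our examples have one agent with exponential utility, whose decisions do not depend on its wealth.

\section{Single Client Power Control Problem}\label{sec:model}
\emph{Continuous Time Model.} Packets arrive in a Poisson stream of rate $\lambda$ to a buffer of size $B$. The transmitter has a finite nonempty set $\mathcal L$ of \emph{levels} $(\mu,w)$, with $\mu,w>0$. Such a level serves at exponential rate $\mu$ and draws power $w$. The client may change its level at any time on the basis of the past. It may also idle, which we write as $(0,0)$, and it idles when the queue length $Q(t)$ is zero.

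Energy costs $C>0$ per unit, a delivery earns $R\ge0$, and an arrival to a full buffer costs $L>0$. With $S(T)$ the net cost up to time $T$, the client minimizes
\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\frac1{\gamma T}\log\mathbb{E}\,e^{\gamma S(T)} .
\end{equation}

\begin{definition}
A stationary policy $\pi$ assigns an action to each queue length. It is a threshold policy if its service rate is non-decreasing in the queue length. Its mean power $W(\pi)$ is the expected power in steady state.
\end{definition}

We use two scalings. First, multiplying $\lambda$ and all rates and powers by one constant only changes the unit of time. In all continuous-time proofs we choose this unit so that
\begin{equation}\label{eq:unit}
\lambda e^{-\gamma R}=1 .
\end{equation}
Second, multiplying all powers by $h>0$ has the same effect on optimal policies as multiplying the price by $h$.

\emph{Discrete-Time Model.} Here a level is a pair $(p,E)$ with $0<p<1$ and $E>0$. Using it for one slot costs $CE$. With probability $p$ a packet is delivered, and otherwise a packet arrives. In an idle slot a packet arrives. Rewards, penalties and the objective are as above. With one level, this is the chain analyzed in~\cite{sgm}. We do not assume that the two models are equivalent, and we use this one only in Section~\ref{sec:power}.

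\emph{The Optimality Equation.} Put $\beta=\gamma C$, $\ell=e^{\gamma(L+R)}$, and
\[
\psi(x)=\max_{(\mu,w)\in\mathcal L\cup\{(0,0)\}}(\mu x-w),\qquad
U(x)=\frac{x}{1-\beta x},
\]
where $U$ is defined for $x<1/\beta$. We call $\mu x-w$ the \emph{line} of the level. Consider the following equations in $J\ge0$ and $x_1,\dots,x_{B+1}$, with $x_0=0$:
\begin{align}
U(x_{n+1})&=J+\psi(x_n),\qquad 0\le n\le B,\label{eq:rec}\\
U(x_{B+1})&=(\ell-1)/\beta .\label{eq:end}
\end{align}
Equation~\eqref{eq:end} says that $x_{B+1}=\bar x$, where $\bar x=(1-1/\ell)/\beta$. A stationary policy is \emph{greedy} if its action at each $n\ge1$ attains the maximum in $\psi(x_n)$.

\begin{lemma}\label{lem:bellman}
(a) Equations~\eqref{eq:rec}--\eqref{eq:end} have exactly one solution, also when $\mathcal L$ is an infinite compact set. If $\psi(\bar x)>0$, then $\psi(x_1)>0$ and $x_n$ is strictly increasing. Otherwise $x_n=\bar x$ for all $n\ge1$.

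(b) For finite $\mathcal L$, the optimal cost is $\rho/\gamma$, where $\rho=1-\lambda+\beta J$, and greedy policies attain it. If $\psi(\bar x)>0$, no other stationary policy is optimal.
\end{lemma}
\begin{proof}
(a) Equation~\eqref{eq:rec} reads $x_{n+1}=F(x_n)$, where
\begin{equation}\label{eq:F}
F(x)=\frac{J+\psi(x)}{1+\beta(J+\psi(x))}.
\end{equation}
This map is non-decreasing in $x$ and strictly increasing in $J$. So $x_{B+1}$ increases strictly and continuously from $0$ to $1/\beta$ as $J$ goes from $0$ to $\infty$. It equals $\bar x$ for exactly one $J$, and this $J$ is positive.

If $\psi(x_1)=0$, then $x_1=x_2=\dots=\bar x$. If $\psi(x_1)>0$, then $x_2>x_1$. The whole sequence is then strictly increasing, because $\psi$ is strictly increasing where it is positive.

(b) Put $r_n=1/(1-\beta x_{n+1})=1+\beta U(x_{n+1})$, so that $r_B=\ell$. Let $V(0)=1$ and $V(n+1)=e^{-\gamma R}r_nV(n)$. Then $V(B+1)=e^{\gamma L}V(B)$, which accounts for a loss. In state $n$ under action $(\mu,w)$, the drift of $e^{\gamma S(t)}V(Q(t))$, divided by its value, is
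\begin{multline*}
\lambda(e^{-\gamma R}r_n-1)+\beta w+\mu(1/r_{n-1}-1)\\
=\rho+\beta\,[\psi(x_n)-(\mu x_n-w)]\ \ge\ \rho .
\end{multline*}
The service terms are absent at $n=0$. The number of jumps is dominated by a Poisson process, so all variables are integrable. Thus $e^{\gamma S(t)-\rho t}V(Q(t))$ is a submartingale under every policy and a martingale under a greedy one. Since $V$ is positive on a finite set, the first claim follows.

Now let $\psi(\bar x)>0$, let $\pi$ be stationary and not greedy, and let $n_0\ge0$ be the largest state at which it idles. The class $\{n_0,\dots,B\}$ is closed, irreducible and reachable from every state. The inequality above is strict somewhere on it: at $n_0$ if $n_0\ge1$, and at a non-greedy state otherwise. Multiply the inequalities by $V(n)$ and by the positive left Perron vector of the cost-weighted generator on this class, and sum. This shows that its Perron eigenvalue exceeds $\rho$, so $\pi$ is not optimal.
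\end{proof}

Let $\pi_C$ be the greedy policy that breaks ties in favor of the slowest action, and let $\mu_C(n)$ be its rate in state $n$. This rate is the left derivative of $\psi$ at $x_n$, so $\pi_C$ is a threshold policy.

Deleting the levels that are nowhere the unique maximizer does not change $\psi$. Among the remaining levels, power is an increasing convex function of rate. Thus none of the continuous-time effects below comes from a non-convex power curve.

\section{Structure of the Price Response}\label{sec:structure}
We begin with the part of the monotonicity theorem of~\cite{sgm} that holds for every set of levels.

\begin{theorem}[Pivot Property]\label{th:pivot}
Let $C<\tilde C$. There is an $n_0\in\{0,\dots,B-1\}$ such that $\mu_{\tilde C}(n)\ge\mu_C(n)$ for $1\le n\le n_0$, and $\mu_{\tilde C}(n)\le\mu_C(n)$ for $n_0<n\le B$.
\end{theorem}
\begin{proof}
A tilde marks quantities at price $\tilde C$. The optimal cost is non-decreasing in the price, so $\tilde\beta\tilde J\ge\beta J$. Since $\beta\psi(x_B)=\ell-1-\beta J$, we get $\tilde\beta\psi(\tilde x_B)\le\beta\psi(x_B)$. If $\psi(x_B)>0$, this gives $\tilde x_B<x_B$. If $\psi(x_B)=0$, then $x_B=\bar x$, and $\tilde x_B<x_B$ because $\bar x$ decreases with the price.

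Let $n_0\le B-1$ be the least $n\ge0$ with $\tilde x_{n+1}\le x_{n+1}$. Then $\tilde x_n\ge x_n$ for $n\le n_0$, and
\[
\tilde F(x_{n_0})\le\tilde F(\tilde x_{n_0})\le F(x_{n_0}).
\]
By~\eqref{eq:F},
\[
\frac1{F(x)}-\frac1{\tilde F(x)}
=\beta-\tilde\beta+\frac{\tilde J-J}{(J+\psi(x))(\tilde J+\psi(x))}.
\]
The right side is negative if $\tilde J\le J$, and is non-increasing in $x$ otherwise. In both cases $\tilde F(x)\le F(x)$ for all $x\ge x_{n_0}$. By induction, for $n>n_0$,
\[
\tilde x_{n+1}=\tilde F(\tilde x_n)\le\tilde F(x_n)\le F(x_n)=x_{n+1}.
\]
The claim follows because the left derivative of $\psi$ is non-decreasing.
\end{proof}

\begin{theorem}\label{th:two}
(a) If there is one level, or if $B=1$, then $\mu_C(n)$ is non-increasing in $C$ for every $n$.

(b) For every $B\ge2$ and all $\lambda,\gamma,R$, there are a penalty $L$, two levels and prices $C<\tilde C$ with $\mu_C(1)<\mu_{\tilde C}(1)$.
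\end{theorem}
\begin{proof}
(a) With one level, Lemma~\ref{lem:bellman} shows that $\pi_C$ transmits at every nonempty state if $\psi(\bar x)>0$, and at none otherwise. The value $\bar x$ decreases with $C$. The case $B=1$ follows from Theorem~\ref{th:pivot}.

(b) Take $M\ge10B$ with $M>e^{\gamma R}$, and choose $L$ so that $\ell=M+B$. Use the levels $(2,1)$ and $(M^2,M^2-1)$. Their lines cross at $x=1$, where $\psi=1$. It suffices to show that $x_1<1$ at $\beta=1/2$, and that $x_1>1$ at $\beta=1-1/M$.

Let $\beta=1/2$ and suppose $x_1\ge1$. Then $J\ge2$ and $U(x_2)\ge3$, so $x_2\ge6/5$ and $U(x_3)\ge3+M^2/5$. This exceeds $U(x_{B+1})=2(M+B-1)$, a contradiction.

Let $\beta=1-1/M$ and suppose $x_1\le1$. Then $J\le U(1)=M$. Since $U$ is convex and $U'(1)=M^2$, we have $\psi(x)\le1+(U(x)-M)^+$. By induction, $U(x_{n+1})\le M+n$. But $U(x_{B+1})=M+BM/(M-1)>M+B$, again a contradiction.
\end{proof}

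Next we show that, for large buffers, this reversed response needs no special choice of parameters. Let $\xi_1<\dots<\xi_k$ be the breakpoints of $\psi$, and let $0=\mu_0<\dots<\mu_k$ be its slopes. The threshold $\tau_j$ is the least $n\in\{1,\dots,B\}$ with $\mu_C(n)\ge\mu_j$, that is, with $x_n>\xi_j$. We put $\tau_j=B+1$ if there is no such $n$.

\begin{theorem}[Large Buffers]\label{th:large}
Fix $\lambda,\gamma,L,R$ and the levels. Finitely many prices cut $(0,\infty)$ into open intervals on each of which, for each $j$, the limit of $\tau_j/B$ as $B\to\infty$ exists. On such an interval the limit is identically $0$, identically $1$, or the strictly decreasing function
\begin{equation}\label{eq:limit}
\frac{\log\left(\mu_j(1-\gamma C\xi_j)^2e^{\gamma R}/\lambda\right)}{\log(\mu_j/\mu_{j-1})}.
\end{equation}
The limit equals~\eqref{eq:limit} whenever $j\ge2$, $\xi_j<\bar x$, and $\xi_j$ is the unique maximizer of $\Phi=U-\psi$ on $[0,\bar x]$.
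\end{theorem}
\begin{proof}
If $\psi(\bar x)=0$, all thresholds equal $B+1$. So let $\psi(\bar x)>0$, in which case $\tau_1=1$.

The function $\Phi$ increases on $[0,\xi_1]$ and is strictly convex between breakpoints. Its maximum is therefore at a breakpoint or at $\bar x$. As a function of $\beta$, the value $\Phi(\xi_j)$ is rational with a pole at $1/\xi_j$, while $\Phi(\bar x)$ is piecewise of the form $a/\beta+b$. Hence any two of these values agree at only finitely many prices. Remove those prices, and those at which $\bar x$ is a breakpoint. On each remaining interval the maximizer $x^*$ is unique, and it is either one fixed breakpoint or $\bar x$ throughout.

We have $J>\Phi(x)$ for $0\le x<\bar x$. Otherwise $F(x)\le x$, and the sequence $x_n$ could not pass $x$. So $\eta=J-\Phi(x^*)$ is nonnegative, and is positive if $x^*<\bar x$. Summing
\[
U(x_{n+1})-U(x_n)=\eta+\Phi(x^*)-\Phi(x_n)
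\]
over $n$ shows that $\eta=O(1/B)$. It also shows that only $O(1)$ of the $x_n$ lie outside any fixed neighborhood of $x^*$. Thus $\tau_j=O(1)$ if $\xi_j<x^*$, and $\tau_j=B-O(1)$ if $\xi_j>x^*$.

It remains to treat $x^*=\xi_j<\bar x$ with $j\ge2$. The numbers $d_n=U(x_n)-U(\xi_j)$ satisfy
\[
d_{n+1}=\eta+\psi(x_n)-\psi(\xi_j)=\eta+g(d_n),
\]
where $g$ is non-decreasing, does not depend on $B$, and has $g(0)=0$. Its one-sided derivatives at $0$ are
\[
\nu_-=\mu_{j-1}(1-\beta\xi_j)^2,\qquad \nu_+=\mu_j(1-\beta\xi_j)^2 .
\]
Since $\Phi$ is maximal at $\xi_j$ and strictly convex on each side, $0<\nu_-<1<\nu_+$.

Fix a small $\delta>0$. For large $B$, the first term with $d_n\ge-\delta$ is at most $g(-\delta)/2<0$. From such a point, the map $d\mapsto\eta+\nu d$ with $0<\nu<1$ needs $\log(1/\eta)/\log(1/\nu)+O(1)$ steps to reach $[0,\infty)$. The first nonnegative $d_n$ lies in $[0,\eta]$. From there, the same map with $\nu>1$ needs $\log(1/\eta)/\log\nu+O(1)$ steps to exceed $\delta$.

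On each side of $0$ in $[-\delta,\delta]$, the function $g$ lies between two linear functions whose slopes tend to $\nu_\pm$ as $\delta\to0$. Comparison with these gives
\[
\tau_j\sim\frac{\log(1/\eta)}{\log(1/\nu_-)},\qquad
B-\tau_j\sim\frac{\log(1/\eta)}{\log\nu_+}.
\]
Hence $\tau_j/B\to\log\nu_+/\log(\nu_+/\nu_-)$. Undoing~\eqref{eq:unit} gives~\eqref{eq:limit}. (The function $\Phi$ in the statement is formed in the time unit~\eqref{eq:unit}.)
\end{proof}

\begin{corollary}\label{cor:sweep}
For any $\lambda,\gamma,L,R$, take two levels with $\mu_1=\lambda e^{-\gamma R}$, $\mu_2=\ell^2\mu_1$ and $w_1/\mu_1<w_2/\mu_2$. For $0<C<(1-1/\ell)/(\gamma\xi_2)$,
\[
\lim_{B\to\infty}\frac{\tau_2}{B}=1+\frac{\log(1-\gamma C\xi_2)}{\gamma(L+R)} ,
\]
which falls from $1$ to $0$. At all higher prices, $\pi_C$ does not use the second level.
\end{corollary}
\begin{proof}
In the time unit~\eqref{eq:unit}, we have $\mu_1=1<U'<\ell^2=\mu_2$ on $(0,\bar x)$. So $\xi_2$ is the unique maximizer of $\Phi$ when $\xi_2<\bar x$. When $\xi_2\ge\bar x$, no $x_n$ exceeds $\xi_2$.
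\end{proof}

In this example the limiting threshold moves opposite to the one-level rule over the entire price range in which the fast level is used.

\section{Prescribing the Optimal Policy}\label{sec:policy}
Throughout this section $\lambda,\gamma,L,R$ are arbitrary and fixed, and $I\subset(0,\infty)$ is a compact interval of prices. By scaling the powers, we may replace $I$ by $hI$ with $h$ as small as we like. We therefore expand the recursion around $\beta=0$.

Assign levels $(\mu_n,w_n)$ to the states $n=1,\dots,B-1$, and put $\mu_0=w_0=0$. From here on, the subscript of a level refers to its state. Define $y_n(\beta,J)$ by $y_0=0$ and
\begin{equation}\label{eq:y}
y_{n+1}=\frac{u_n}{1+\beta u_n},\qquad u_n=J+\mu_ny_n-w_n .
\end{equation}
This is~\eqref{eq:rec} with the actions held fixed.

\begin{lemma}\label{lem:sens}
Suppose that $0<y_1<\dots<y_B$ at $(\beta,J)=(0,J_0)$. The $y_n$ are analytic near this point, and at this point
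\[
\frac{\partial y_n}{\partial J}=D_n>0,\qquad
\frac{\partial y_n}{\partial\beta}=-D_n\theta_n ,
\]
where $\theta_1<\theta_2<\dots<\theta_B$.
\end{lemma}
\begin{proof}
Differentiating~\eqref{eq:y} gives $D_1=1$, $\theta_1=y_1^2$ and
\begin{equation}\label{eq:theta}
D_{n+1}=1+\mu_nD_n,\qquad
\theta_{n+1}=\frac{y_{n+1}^2+\mu_nD_n\theta_n}{1+\mu_nD_n}.
\end{equation}
If $\theta_n\le y_n^2$, then $\theta_n<\theta_{n+1}\le y_{n+1}^2$. The claim follows by induction.
\end{proof}

By Theorem~\ref{th:pivot}, the optimal rate at a full buffer is monotone in the price. We now show that no other nonempty state has any such constraint.

\begin{theorem}[Arbitrary Service Rate]\label{th:rate}
Let $B\ge2$, $1\le m\le B-1$ and $\epsilon>0$, and let $f:I\to(0,\infty)$ be continuous. There is a finite set of levels such that, for every $C\in I$, every optimal stationary policy serves in state $m$ at a rate within $\epsilon$ of $f(C)$.
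\end{theorem}
\begin{proof}
We may assume that $f$ is a polynomial and that $\epsilon<\min f$. Choose $0<s<\mu_-<\min f$ and $\mu_+>\max f$. We first arrange that all rates in $[\mu_-,\mu_+]$ are tied in state $m$ at every price, and then break the tie.

\emph{Step 1: a tie at every price.} Let $\psi_0$ be the function $\psi$ for the two levels $(\mu_\pm,\mu_\pm-s)$. Their lines cross at $x=1$, where $\psi_0=s$. Choose $J_0$ so that the sequence $x_0=0$, $x_{n+1}=J_0+\psi_0(x_n)$ has $x_m=1$. As in Lemma~\ref{lem:bellman}(a), $\psi_0(x_1)>0$ and the sequence is strictly increasing. It therefore equals $y_n(0,J_0)$ for the assignment of rate $\mu_-$ to the states $n\le m$ and rate $\mu_+$ to the states $n>m$.

By Lemma~\ref{lem:sens}, the equation $y_m(\beta,J)=1$ defines an analytic function $J(\beta)$ near $0$, with $J'(0)=\theta_m$. Evaluate all $y_n$ along this function, and put
\[
X(\beta)=y_B,\quad Y(\beta)=\frac{\ell-1}{\beta}-J(\beta),\quad
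\sigma(\beta)=\frac{Y'(\beta)}{X'(\beta)} .
\]
The boundary condition~\eqref{eq:end} will hold if we arrange that $\psi(X)=Y$.

We have $X'(0)=D_B(\theta_m-\theta_B)<0$. So $\beta^2\sigma(\beta)$ is analytic and positive at $0$. As $\beta\downarrow0$, it follows that $\sigma'<0$, $Y\to\infty$ and $Y/\sigma\to0$. Fix $h$ so small that the following hold on $H=h\gamma I$:
\begin{enumerate}
\item[(i)] $X'<0$, $\sigma>0$ and $\sigma'<0$;
\item[(ii)] $Y>\psi_0(X)$;
\item[(iii)] $\min_H(X-Y/\sigma)>\max_H y_{B-1}$;
\item[(iv)] $\psi_0(y_1)>0$ and $y_1<\dots<y_B$.
\end{enumerate}
From now on we regard $f$ as a function of $\beta=h\gamma C\in H$.

\emph{Step 2: breaking the tie.} For $\delta>0$, consider the levels
\begin{equation}\label{eq:family}
\left(\mu,\ \mu-s+\delta\mu^2/2\right),\qquad \mu_-\le\mu\le\mu_+ ,
\end{equation}
and let $\psi_\delta$ be their function $\psi$. The highest of their lines at $x$ is unique. Its rate is the point of $[\mu_-,\mu_+]$ nearest to $(x-1)/\delta$.

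In~\eqref{eq:y}, use the levels~\eqref{eq:family} with rate $\mu_-$ below $m$, rate $f(\beta)$ at $m$, and rate $\mu_+$ above $m$. Determine $J$ from
\[
y_m=1+\delta f(\beta),
\]
and redefine $X,Y,\sigma$ accordingly. Since $\partial y_m/\partial J>0$, all these quantities are smooth in $(\beta,\delta)$ near $H\times\{0\}$. At $\delta=0$ they are those of Step~1. Hence (i)--(iv) still hold for small $\delta>0$, with $\psi_\delta$ in place of $\psi_0$. Also $y_{m-1}<1$ and $y_{m+1}>1+\delta\mu_+$. So the assigned level attains $\psi_\delta(y_n)$ at each $n\le B-1$.

Now add the levels
\[
\left(\sigma(b),\ \sigma(b)X(b)-Y(b)\right),\qquad b\in H .
\]
Their powers are positive by (iii). Their lines are the tangents to the curve $\beta\mapsto(X(\beta),Y(\beta))$, which by (i) is the graph of a convex function. The highest of them at $X(\beta)$ thus has value $Y(\beta)$, and by (ii) it lies above $\psi_\delta$ there. By (iii), all of them are negative at $y_1,\dots,y_{B-1}$.

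For the resulting compact set of levels, $J$ and $x_n=y_n$ therefore solve~\eqref{eq:rec}--\eqref{eq:end} for every $\beta\in H$. The unique maximizer in state $m$ has rate $f(\beta)$.

\emph{Step 3: finitely many levels.} Take finite subsets $\mathcal L_i$ that converge to this compact set in Hausdorff distance. Suppose that for each $i$ there are a $\beta_i\in H$ and a maximizing action in state $m$ whose rate differs from $f(\beta_i)$ by at least $\epsilon$. The solutions of~\eqref{eq:rec}--\eqref{eq:end} are bounded. Along a subsequence, the $\beta_i$, the solutions and these actions all converge.

The limit solves the equations for the compact set. By Lemma~\ref{lem:bellman}(a) it is the solution of Step~2. The limiting action is a maximizer in state $m$ with rate different from $f(\beta)$, which is a contradiction.

So for some $i$, all maximizers in state $m$ have rate within $\epsilon$ of $f$ throughout $H$. In particular idling is not a maximizer, so $\psi(\bar x)>0$. Lemma~\ref{lem:bellman}(b) completes the proof.
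\end{proof}

We turn to the interval property. For $\zeta>0$, put
\[
z_0=0,\qquad z_{n+1}=1+z_n+\zeta z_n^2 .
\]
Assign to state $n\in\{1,\dots,B-1\}$ the level $\mu_n=1+2\zeta z_n$, $w_n=\zeta z_n^2$. Its line is the tangent to $x+\zeta x^2$ at $z_n$. Then $y_n(0,1)=z_n$, and Lemma~\ref{lem:sens} defines $D_n$ and $\theta_n$.

\begin{lemma}\label{lem:gaps}
Let $\phi,\epsilon'>0$ and $N\subseteq\{1,\dots,B-1\}$. For $n\in N$, let $\kappa_n$ be real and put
\[
g_n(b)=(\theta_B-\theta_n)b+\phi/b-\kappa_n .
\]
There are $B+|N|$ levels and a threshold policy $\pi$ such that the following holds for $C\in I$. If $g_n(\gamma C)\ge\epsilon'$ for all $n\in N$, then $\pi$ is the only optimal stationary policy. If $g_n(\gamma C)\le-\epsilon'$ for some $n\in N$, then $\pi$ is not optimal.
\end{lemma}
\begin{proof}
Scale the powers so that $\beta=hb$, where $b=\gamma C$. Let $\pi$ use the above levels in the states $n<B$. In state $B$, let it use
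\[
\mu_B=\frac{\ell-1}{D_B\phi h^2},\qquad w_B=\mu_Bz_B .
\]
For small $h$ this is a threshold policy. Its boundary condition is
\begin{equation}\label{eq:bc}
J+\mu_By_B-w_B=(\ell-1)/\beta,
\end{equation}
or equivalently
\[
y_B(hb,J)-z_B=D_B\phi\left(\frac hb-\frac{h^2J}{\ell-1}\right).
\]
By Lemma~\ref{lem:sens} and the implicit function theorem, it has a solution $J=1+h(\theta_Bb+\phi/b)+O(h^2)$, uniformly for $b\in\gamma I$. Hence $y_n=z_n+O(h)$ for all $n$. For $n\in N$, put $\hat z_n=z_n+hD_n\kappa_n$. Then
\begin{equation}\label{eq:sign}
y_n-\hat z_n=hD_ng_n(b)+O(h^2).
\end{equation}

For each $n\in N$, add the level $(\mu_n-h,\ w_n-h\hat z_n)$. Its line lies above that of $(\mu_n,w_n)$ exactly when $x<\hat z_n$.

For small $h$, all other comparisons strictly favor the action of $\pi$. Indeed, at $z_n$ with $1\le n<B$, the $n$th tangent is positive and lies strictly above every other tangent. The line of the level of state $B$ is negative there. At $y_B$, that line has value $(\ell-1)/\beta-J\to\infty$, while the others stay bounded. Also $\psi(\bar x)>0$, because $\bar x\to\infty$.

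If $g_n(b)\ge\epsilon'$ for all $n\in N$, then by~\eqref{eq:sign} the $y_n$ solve~\eqref{eq:rec}--\eqref{eq:end}, and $\pi$ is the only greedy policy.

Conversely, suppose that $\pi$ is optimal. Then it is greedy, so the solution of~\eqref{eq:rec}--\eqref{eq:end} satisfies~\eqref{eq:y} and~\eqref{eq:bc}. Those equations have at most one solution with all $u_n>0$, since a larger $J$ increases every $y_n$ and the left side of~\eqref{eq:bc}. So $x_n=y_n$, and greediness requires $y_n\ge\hat z_n$ for $n\in N$. By~\eqref{eq:sign}, this excludes $g_n(b)\le-\epsilon'$.
\end{proof}

\begin{theorem}[Arbitrary Optimality Set]\label{th:sets}
(a) For every $B\ge2$, there are $2B-1$ levels and a threshold policy such that the set of prices at which it is optimal has at least $B$ connected components.

(b) Let $\epsilon>0$, and let $A\subseteq I$ be a finite union of closed intervals such that $I\setminus A$ has $k$ components. For all sufficiently large $B$, there are $B+k$ levels and a threshold policy $\pi$ with the following property. Let $C\in I$ be at distance at least $\epsilon$ from the endpoints of these components. Then $\pi$ is the only optimal stationary policy if $C\in A$, and is not optimal if $C\notin A$.
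\end{theorem}
\begin{proof}
(a) Take $\zeta=\phi=1$ and $N=\{1,\dots,B-1\}$. The strictly convex functions $g_n$ have minimizers $(\theta_B-\theta_n)^{-1/2}$, which are distinct by Lemma~\ref{lem:sens}. Choose each $\kappa_n$ so that $\min g_n$ is negative and so close to zero that the intervals $\{g_n\le0\}$ are disjoint.

Pick $B$ positive numbers outside these intervals that interlace them. Apply Lemma~\ref{lem:gaps} with a small $\epsilon'$, and with $\gamma I$ containing these numbers. The policy is optimal when $\gamma C$ is one of them, and is not optimal when $\gamma C$ is one of the minimizers.

(b) Let the components of $\gamma(I\setminus A)$ have endpoints $b_i^-<b_i^+$, and put $b_0=\min\gamma I$. The numbers $b_0^2/(b_i^-b_i^+)$ are distinct and lie in $(0,1)$.

As $\zeta\to0$ with $B$ fixed, \eqref{eq:theta} gives
\[
\theta_n\to\frac1n\sum_{i=1}^ni^2=\frac{(n+1)(2n+1)}6 .
\]
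So, for large $B$ and then small $\zeta$, there are distinct states $n_i\in\{1,\dots,B-1\}$ with
\[
1-\frac{\theta_{n_i}}{\theta_B}=\frac{b_0^2}{b_i^-b_i^+}+O(1/B).
\]
Take $N=\{n_1,\dots,n_k\}$, $\phi=\theta_Bb_0^2$ and $\kappa_{n_i}=\phi(1/b_i^-+1/b_i^+)$. Then, uniformly on $\gamma I$,
\[
\frac{g_{n_i}(b)}{\phi}=\frac{(b-b_i^-)(b-b_i^+)}{b\,b_i^-b_i^+}+O(1/B).
\]
At distance at least $\gamma\epsilon$ from $b_i^\pm$, the first term is bounded away from zero, independently of $B$. It is negative exactly between $b_i^-$ and $b_i^+$. Lemma~\ref{lem:gaps} now gives the claim.
\end{proof}

\section{Prescribing the Mean Power}\label{sec:power}
Theorem~\ref{th:rate} controls the action in one state. We now control the total consumption of energy, in both time models at once.

In continuous time, let $E=w/\mu$ be the mean energy per packet of a level. In discrete time, put $\mu=p/(1-p)$ and redefine $\ell=e^{\gamma(L+R/2)}$. Consider the equations
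\begin{equation}\label{eq:back}
1-\frac1{r_{n-1}}=\min_{\text{levels}}\left\{G+\frac{r_n-G'}{\mu}\right\},\quad 1\le n\le B,
\end{equation}
with $r_B=\ell$, where
\[
(G,G')=\begin{cases}
(\beta E,\ r_0)&\text{(continuous)},\\
(1-r_0e^{-\beta E},\ r_0e^{-\beta E})&\text{(discrete)}.
\end{cases}
\]

\begin{lemma}\label{lem:both}
In either model, suppose that~\eqref{eq:back} has a solution with $r_n>r_0\ge1$ for all $n\ge1$. Then a stationary policy is optimal if and only if it uses a minimizing level in every state $n\ge1$.
\end{lemma}
\begin{proof}
In continuous time, put $\beta x_n=1-1/r_{n-1}$ and $\beta J=r_0-1$. Then~\eqref{eq:back} says that $r_n-r_0=\beta\psi(x_n)>0$. This is~\eqref{eq:rec}, and Lemma~\ref{lem:bellman} applies.

In discrete time, \eqref{eq:back} rearranges, with the same minimizers, to
\[
r_0=\min_{\text{levels}}e^{\beta E}\left[p/r_{n-1}+(1-p)r_n\right].
\]
Idling gives the value $r_n>r_0$. Put $V(0)=1$, $V(n+1)=e^{-\gamma R/2}r_nV(n)$ and $\alpha=e^{-\gamma R/2}r_0$. Then $V(B+1)=e^{\gamma L}V(B)$, $\alpha V(0)=V(1)$, and for $n\ge1$,
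\begin{multline*}
\alpha V(n)=\min_{\text{levels}} e^{\beta E}\big[pe^{-\gamma R}V(n-1)\\
+(1-p)V(n+1)\big]<V(n+1).
\end{multline*}
So $e^{\gamma S(t)}\alpha^{-t}V(Q(t))$ is a submartingale under every policy, and a martingale under a minimizing one. The Perron argument in Lemma~\ref{lem:bellman}(b), applied to the cost-weighted transition matrix, excludes all other stationary policies.
\end{proof}

Our construction has slow levels and fast levels. Let $\mathcal S$ be a finite set of positive pairs $(v,d)$, and let $d_0$ be the least $d$. Let $\mathcal F$ be a finite set of positive pairs $(a,b)$ such that
\[
K(\beta)=\max_{(a,b)\in\mathcal F}(a-b\beta)>0\quad\text{for }\beta\in\gamma I .
\]
For large $M$, choose $L$ so that $\ell=M^4$, and put $s=d_0^{B-2}M^{4-3B}$. The levels are
\begin{align*}
\text{slow:}\quad&\mu=M^3/d,&&E=sv,&&(v,d)\in\mathcal S,\\
\text{fast:}\quad&\mu=\frac{M^4}{1-a/M},&&E=b/M,&&(a,b)\in\mathcal F .
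\end{align*}

\begin{lemma}\label{lem:menus}
Let $B\ge2$. For large $M$ and every $C\in I$, each optimal stationary policy $\pi$ uses a fast level in state $B$, and a slow level with $d=d_0$ in states $2,\dots,B-1$. In state $1$ it uses a slow level $(v,d)$ that minimizes
\begin{equation}\label{eq:index}
v+\frac{d}{\beta K(\beta)}
\end{equation}
up to $o(1)$. Its mean power is $W(\pi)=\kappa(v+o(1))$, where $\kappa=\lambda s$ in continuous time and $\kappa=s/2$ in discrete time. The error terms tend to zero uniformly on $I$ as $M\to\infty$.
\end{lemma}
\begin{proof}
Fix $T$ larger than every value of $\beta v+d/K(\beta)$ on $\gamma I\times\mathcal S$. In $G$ and $G'$, replace $r_0$ by a trial value $1+st$, with $t\in[0,T]$. We solve~\eqref{eq:back} downward from $r_B=M^4$. All estimates are uniform in $t$ and $\beta$, and we use $s=O(M^{-2})$.

In state $B$, a slow level gives a value of order $M$. A fast level gives $1-(a-b\beta)/M+O(M^{-2})$. So a fast level is chosen, and $r_{B-1}\sim M/K(\beta)$.

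We claim that
\begin{equation}\label{eq:cascade}
r_n-1\sim\frac{M}{K(\beta)}\left(\frac{d_0}{M^3}\right)^{B-1-n},\quad 1\le n\le B-1 .
\end{equation}
This holds for $n=B-1$. Suppose that it holds for $n$. In state $n$, a fast level gives $\beta b/M+O(M^{-2})$. A slow level has $G=O(s)$ and $G'=1+O(s)$. It gives
\[
G+(1+o(1))\,d\,(r_n-1)/M^3=O(M^{-2}),
\]
so a slow level is chosen. If $n\ge2$, the term $G$ is negligible against the second term. Then the minimizer has $d=d_0$, and~\eqref{eq:cascade} follows for $n-1$.

For $n=1$ we have $(r_1-1)/M^3\sim s/K(\beta)$ and $G=s(\beta v-\chi t+o(1))$. Here $\chi=0$ in continuous time and $\chi=1$ in discrete time. So the recursion returns $r_0=1+s\hat t$, where
\[
\hat t=\min_{(v,d)\in\mathcal S}\left\{\beta v+d/K(\beta)\right\}-\chi t+o(1).
\]
The function $\hat t-t$ is continuous, positive at $t=0$ and negative at $t=T$. At a zero of it we have a solution of~\eqref{eq:back}, and $r_n>r_0\ge1$ by~\eqref{eq:cascade}. Lemma~\ref{lem:both} gives the claims about the actions.

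Let $q_n$ be the stationary distribution under $\pi$, and let $E_n$ be the value of $E$ in state $n$. In continuous time, $q_n\mu_n=\lambda q_{n-1}$, so $W(\pi)=\lambda\sum_nq_{n-1}E_n$. Here $q_0\to1$ and $q_{n-1}=O(M^{-3(n-1)})$. In discrete time, $W(\pi)=\sum_nq_nE_n$, with $q_1\to1/2$ and $q_n=O(M^{-3(n-1)})$.

In both models, state $1$ contributes $\kappa(v+o(1))$. States $2,\dots,B-1$ contribute $O(s/M^3)$, and state $B$ contributes $O(M^{2-3B})=O(s/M^2)$.
\end{proof}

\begin{theorem}[Arbitrary Demand for Energy]\label{th:power}
Fix $B\ge2$, $\gamma>0$, $R\ge0$ and, in continuous time, $\lambda>0$. Let $I\subset(0,\infty)$ be a compact interval, let $f:I\to(0,\infty)$ be continuous, and let $\epsilon>0$. In either model, there are a penalty $L$, a finite set of levels and a constant $\kappa>0$ such that
\[
\left|W(\pi)/\kappa-f(C)\right|<\epsilon
\]
for every $C\in I$ and every stationary policy $\pi$ that is optimal at $C$. In continuous time, we can take $\kappa=1$ if $\lambda$ may also be chosen.
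\end{theorem}
\begin{proof}
We may assume that $f$ is a polynomial, and we regard it as a function of $\beta$. The function $1/\beta$ has a negative first derivative and a positive second derivative. For small $\delta>0$, the same is true on $\gamma I$ of
\[
K_*(\beta)=\frac1{\beta(1+\delta f(\beta))}.
\]
So $K_*$ is the maximum of its tangents $a-b\beta$, and these have $a,b>0$. For $v\in[\min f,\max f]$, put
\[
d(v)=1+\max f-\delta^{-1}\log(1+\delta v)>0 .
\]
With $K_*$ and $d(v)$, expression~\eqref{eq:index} becomes
\begin{equation}\label{eq:target}
v+d(v)\,(1+\delta f(\beta)).
\end{equation}
Its derivative in $v$ is $1-(1+\delta f(\beta))/(1+\delta v)$, so its unique minimizer is $v=f(\beta)$. By compactness, there is an $\eta>0$ such that, for all $\beta\in\gamma I$, any $v$ that minimizes~\eqref{eq:target} up to $\eta$ satisfies $|v-f(\beta)|<\epsilon/2$.

Let $\mathcal S$ consist of the pairs $(v,d(v))$ on a finite grid, and let $\mathcal F$ consist of finitely many tangents of $K_*$. Choose the grid so that it contains a minimizer of~\eqref{eq:target} up to $\eta/4$ for every $\beta$. Choose the tangents so that~\eqref{eq:index} and~\eqref{eq:target} differ by at most $\eta/4$. For large $M$, Lemma~\ref{lem:menus} shows that the level used in state $1$ minimizes~\eqref{eq:target} up to $\eta$, and that $|W(\pi)/\kappa-v|<\epsilon/2$. This proves the bound.

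In continuous time, dividing $\lambda$ and all rates and powers by $\kappa$ preserves the optimal policies and divides $W$ by $\kappa$.
\end{proof}

In particular, the energy consumed can rise and fall any number of times as the price grows, each time by an arbitrarily large factor. Lemma~\ref{lem:menus} also gives a small example for the chain analyzed in~\cite{sgm}.

\begin{corollary}
In the discrete-time model, for every $B\ge2$, there is an instance with three levels in which one threshold policy is optimal at two prices but not at a price between them.
\end{corollary}
\begin{proof}
Take $\mathcal F=\{(2,1)\}$, $\mathcal S=\{(1,2),(13/6,1)\}$ and $\gamma I=[1/2,3/2]$. The second slow level is the unique minimizer of~\eqref{eq:index} when $1/(\beta(2-\beta))>7/6$, and the first is when the inequality is reversed. This quantity equals $4/3$ at both endpoints and $1$ at $\beta=1$. Lemma~\ref{lem:menus} fixes the actions in all other states.
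\end{proof}

\section{Conclusion and Future Works}\label{sec:end}
The price monotonicity and the interval property of~\cite{sgm} do not extend to several power levels. In continuous time, a price increase turns the optimal policy about a pivot. The rate at any one state other than the empty and the full buffer can nevertheless be prescribed to any accuracy on a compact price range. For large buffers, so can the set of prices at which a policy is optimal. With a suitable loss penalty, the same is true of the mean power, up to scale, in both time models. A search over prices for risk-sensitive clients therefore cannot assume that consumption is monotone without further conditions on the levels.

The constructions of Sections~\ref{sec:policy} and~\ref{sec:power} use widely spread service rates, whereas Corollary~\ref{cor:sweep} needs only two rates with ratio $\ell^2$. We do not know how many reversals are possible for a given number of levels, or for a given ratio between the fastest and slowest rates. We have also not proved discrete-time versions of Theorems~\ref{th:pivot}--\ref{th:sets}.

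\begin{thebibliography}{16}
\bibitem{sgm} R.~Singh, X.~Guo, and E.~Modiano, ``Risk-sensitive optimal control of queues,'' arXiv:1708.08178, 2017.

\bibitem{hm} R.~A. Howard and J.~E. Matheson, ``Risk-sensitive Markov decision processes,'' \emph{Management Science}, vol.~18, no.~7, pp.~356--369, 1972.

\bibitem{bb} A.~Biswas and V.~S. Borkar, ``Ergodic risk-sensitive control---a survey,'' \emph{Annual Reviews in Control}, vol.~55, pp.~118--141, 2023.

\bibitem{sw} S.~Stidham, Jr. and R.~R. Weber, ``Monotonic and insensitive optimal policies for control of queues with undiscounted costs,'' \emph{Operations Research}, vol.~37, no.~4, pp.~611--625, 1989.

\bibitem{gh} J.~M. George and J.~M. Harrison, ``Dynamic control of a queue with adjustable service rate,'' \emph{Operations Research}, vol.~49, no.~5, pp.~720--731, 2001.

\bibitem{ata} B.~Ata, ``Dynamic power control in a wireless static channel subject to a quality-of-service constraint,'' \emph{Operations Research}, vol.~53, no.~5, pp.~842--851, 2005.

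\bibitem{nm} J.~Ni\~no-Mora, ``Marginal productivity index policies for scheduling a multiclass delay-/loss-sensitive queue,'' \emph{Queueing Systems}, vol.~54, pp.~281--312, 2006.

\bibitem{jls} A.~Jain, A.~E.~B. Lim, and J.~G. Shanthikumar, ``On the optimality of threshold control in queues with model uncertainty,'' \emph{Queueing Systems}, vol.~65, no.~2, pp.~157--174, 2010.

\bibitem{wp} S.~Wang and G.~Pang, ``Optimal batching with abandonment: Threshold policies under risk-neutral and risk-sensitive criteria,'' arXiv:2611.11281, 2026.

\bibitem{aps} S.~R. Anugu, G.~Pang, and N.~Sassone, ``Jacobi-like relative value iteration algorithms for ergodic risk-sensitive control of Markov chains,'' arXiv:2607.06863, 2026.

\bibitem{bps} N.~B\"auerle, M.~Pitera, and {\L}.~Stettner, ``Blackwell optimality and policy stability for long-run risk-sensitive stochastic control,'' \emph{SIAM Journal on Control and Optimization}, vol.~62, no.~6, pp.~3172--3194, 2024.

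\bibitem{mbgv} A.~Marthe, S.~Bounan, A.~Garivier, and C.~Vernade, ``Efficient risk-sensitive planning via entropic risk measures,'' arXiv:2502.20423, 2025.

\bibitem{son} H.~Sonnenschein, ``Do Walras' identity and continuity characterize the class of community excess demand functions?'' \emph{Journal of Economic Theory}, vol.~6, pp.~345--354, 1973.

\bibitem{man} R.~R. Mantel, ``On the characterization of aggregate excess demand,'' \emph{Journal of Economic Theory}, vol.~7, pp.~348--353, 1974.

\bibitem{deb} G.~Debreu, ``Excess demand functions,'' \emph{Journal of Mathematical Economics}, vol.~1, pp.~15--21, 1974.

\bibitem{hr} M.~Hoy and A.~J. Robson, ``Insurance as a Giffen good,'' \emph{Economics Letters}, vol.~8, pp.~47--51, 1981.
\end{thebibliography}
\end{document}
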